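# Optimal Estimation of Sparse Covariance Matrices from Incomplete Data with Unknown Noise Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional data are often incomplete and corrupted by noise whose covariance matrix is unknown. Second moments then fail to identify the covariance matrix of the signal. This paper finds the minimax rate for this problem under the matrix $\ell_1$ norm, when the signal is a sparse, well-conditioned linear transform of i.i.d. sub-Gaussian variables. Let $k\ge3$ be the order of their first nonzero cumulant beyond the variance. We first construct a polynomial-time estimator that attains a parametric rate and allows the noise covariance to be dense. We then prove a lower bound for each fixed missingness pattern. Suppose that entries are observed with probability $\delta$, the noise level is $\omega$, and the sparsity parameters lie in an explicit polynomial range. The minimax squared risk over the weak $\ell_q$ class of radius $c_{n,p}$ is then of order $c_{n,p}^2\{\omega^{2k}\log p/(n\delta^k)\}^{1-q}$. Thus unknown noise of bounded level costs only a constant factor with complete data, while with missing data it lowers the effective sample size from $n\delta^2$ to $n\delta^k$.

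## Keywords

High-Dimensional Covariance Matrix, Missing Data, Unknown Noise Covariance, Cumulant, Minimax Rate

## 1. Introduction

Many multivariate methods require an estimate of a covariance matrix $\Sigma$. When the dimension $p$ exceeds the sample size $n$, sparsity makes accurate estimation possible. In practice, however, one sees only some coordinates of $F=X+\varepsilon$, where $X$ is the signal and $\varepsilon$ is measurement noise. The covariance of the noise is seldom known, and it need not be small or sparse.

Bickel and Levina [1] introduced thresholding for sparse covariance matrices. Cai and Zhou [2] [3] showed that the optimal squared risk over weak $\ell_q$ classes is $c_{n,p}^2(\log p/n)^{1-q}$. For missing data, Lounici [4] found the effective sample size $n\delta^2$ when entries are observed with probability $\delta$. Cai and Zhang [5] treated general patterns through $n^*_{\min}$, the smallest number of joint observations of a pair of variables.

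Wang and Ye [6] combined missingness with additive noise in the model $X=\Gamma Z+\mu$, $\varepsilon=\Gamma^\varepsilon Z$. They stated that hard thresholding attains the rate $c_{n,p}^2(\log p/n^*_{\min})^{1-q}$ with no correction for the noise. This cannot hold without further assumptions, because $(\Gamma,\Gamma^\varepsilon)=(I,(\sqrt2-1)I)$ and $(\sqrt2I,0)$ generate the same data. Their question remains: when can a sparse covariance matrix be estimated at a parametric rate from incomplete data with unknown noise, and what is the effective sample size?

The closest result on unknown noise is due to Belomestny, Trabs and Tsybakov [7]. For a Gaussian signal, non-Gaussian noise and complete data, they obtained minimax rates that are logarithmic in $n/\log p$. The opposite principle, that a non-Gaussian signal can be separated from Gaussian noise, goes back to Reiersøl [8]. It underlies the algorithms for noisy independent component analysis in [9] [10] [11], whose guarantees require complete data and a sample size polynomial in $p$. Auddy and Yuan [12] showed that $n\gtrsim p$ is necessary for estimating an unstructured mixing matrix, even without noise. Tang and coauthors [13] [14] studied the estimation of cumulant tensors themselves.

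This paper answers the question when the noise is independent of the signal and $\Gamma$ is sparse and well conditioned. Let $k\ge3$ be the order of the first nonzero higher cumulant of the coordinates of $Z$. Under the conditions of Corollary 1, the minimax risk is of order

$$c_{n,p}^2\left(\frac{\omega^{2k}\log p}{n^{(k)}_{\min}}\right)^{1-q},$$

where $\omega$ is the noise level and $n^{(k)}_{\min}$ is the smallest number of joint observations of $k$ variables. The result covers every non-Gaussian sub-Gaussian law and allows $p$ to be exponential in a power of $n$. The lower bound applies to the pattern actually observed. It shows that no estimator can attain the rate given by the pairwise counts when these are much larger. The correlation matrix can be estimated at the same rate without knowing the law of $Z$.

Two ideas in the estimator have precedents. Contracting a cumulant tensor with the inverse of an earlier contraction is the quasi-whitening device of Belkin, Rademacher and Voss [10]; see also [9]. The removal of thresholding bias by a one-step correction follows the general approach of [15].

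Section 2 collects notation and cited tools. Section 3 proves the upper and lower bounds and examines the need for the assumptions. Section 4 evaluates the rates in examples, and Section 5 summarizes the results and their limitations.

## 2. Theoretical Basis

For a matrix $A$, let $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ denote the spectral norm, the Frobenius norm and the largest absolute entry. Let $\|A\|_1$ and $\|A\|_\infty$ be the largest absolute column and row sums, and let $\|A\|_{\rm row}$ be the largest Euclidean norm of a row. Then

$$\|A\|^2\le\|A\|_1\|A\|_\infty,\qquad \|AB\|_{\rm row}\le\min\{\|A\|_{\rm row}\|B\|,\ \|A\|_\infty\|B\|_{\rm row}\}.\tag{1}$$

We write $\operatorname{dg}A$ for the diagonal part, $\circ$ for the entrywise product and $\otimes$ for the Kronecker product. For positive definite matrices, the weighted geometric mean

$$P\#Q=P^{1/2}(P^{-1/2}QP^{-1/2})^{1/k}P^{1/2}$$

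is monotone in both arguments and commutes with invertible congruences [16].

Hard thresholding is the map $\mathcal H_x(y)=y\,1\{|y|>x\}$, applied entrywise. It satisfies

$$|y-y_0|\le x\quad\Longrightarrow\quad|\mathcal H_{2x}(y)-y_0|\le3\min(|y_0|,x).\tag{2}$$

A centred variable $Z$ is $\tau$-sub-Gaussian if $\mathbb Ee^{xZ}\le e^{\tau x^2/2}$ for all real $x$. Its law is determined by its moments. Unless the law is Gaussian, there is therefore a smallest $k\ge3$ for which the $k$th cumulant is nonzero. We call this $k$ the *order* of the law. Laws with nonzero skewness have order 3, and the uniform and Rademacher laws have order 4.

Cumulant tensors are symmetric, multilinear, and additive over independent summands. We identify a tensor of order $k$ with its $p\times p^{k-1}$ unfolding.

Next we describe the missing data. In the $l$th sample $F_l$, only the coordinates in $J_l\subset\{1,\dots,p\}$ are observed. For $\mathbf i=(i_1,\dots,i_k)$, put $\mathcal L_{\mathbf i}=\{l:i_1,\dots,i_k\in J_l\}$ and $n_{\mathbf i}=|\mathcal L_{\mathbf i}|$. Define the smallest count, the average count and the observation rate by

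$$n^{(k)}_{\min}=\min_{\mathbf i}n_{\mathbf i},\qquad \bar n^{(k)}=p^{-k}\sum_{\mathbf i}n_{\mathbf i}=\sum_{l=1}^n\Big(\frac{|J_l|}{p}\Big)^k,\qquad \delta=\Big(\frac{\bar n^{(k)}}n\Big)^{1/k}.$$

Note that $n^{(2)}_{\min}=n^*_{\min}$. When $n^{(k)}_{\min}\ge k$, the generalized sample cumulant tensor is

$$\hat T_{\mathbf i}=\sum_{\mathbf l\in\mathcal L_{\mathbf i}^k}\frac{(-1)^{m-1}(m-1)!}{(n_{\mathbf i})_m}\,F_{i_1l_1}\cdots F_{i_kl_k}.\tag{3}$$

Here $m$ is the number of distinct values in $\mathbf l$, and $(x)_m=x(x-1)\cdots(x-m+1)$. This is Fisher's $k$-statistic [17] computed from the available cases. It is symmetric, and it is unbiased by the moment–cumulant formula.

We use the following inequality of Adamczak and Wolff [18, Theorem 1.4]. For a tensor $\mathcal B$ of order $d$ and a partition $\mathcal J$ of $\{1,\dots,d\}$, let $\|\mathcal B\|_{\mathcal J}$ be the supremum of $\sum_{\mathbf i}\mathcal B_{\mathbf i}\prod_{J\in\mathcal J}x^J_{\mathbf i_J}$ over arrays $x^J$ of unit Euclidean norm. If $f$ is a polynomial of degree $k$ in independent $\tau$-sub-Gaussian variables, then for $\beta\ge2$,

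$$\|f-\mathbb Ef\|_{L^\beta}\le C_{k,\tau}\sum_{d=1}^k\sum_{\mathcal J}\beta^{|\mathcal J|/2}\,\|\mathbb E\nabla^df\|_{\mathcal J}.\tag{4}$$

Finally, define Hermite polynomials by $e^{yx-vy^2/2}=\sum_h\mathrm{He}_h(x;v)y^h/h!$. We use Parseval's identity in the following form. Let $\pi$ be a signed measure on $\mathbb R^d$ with all exponential moments finite, and write

$$\int e^{y^Tx-\|y\|^2/2}\,\pi(dx)=\sum_{\ell\ge0}\frac{\langle a_\ell,y^{\otimes\ell}\rangle}{\ell!}$$

with symmetric tensors $a_\ell$. If $\sum_\ell\|a_\ell\|_F^2/\ell!$ is finite, then $\pi$ has a density with respect to $N(0,I)$, and the sum is its squared $L^2$ norm.

## 3. Covariance Matrix Estimation

For $0\le q<1$, we use the class of [3] [6],

$$\mathcal G_q(\rho,c_{n,p})=\Big\{\Sigma:\ \max_j|\sigma_{[i]j}|^q\le c_{n,p}/i\ \text{ for all }i,\quad\max_i\sigma_{ii}\le\rho\Big\}.$$

Here $\sigma_{[i]j}$ is the $i$th largest entry of column $j$ in absolute value, and $0^0=0$. A column has at most $c_{n,p}y^{-q}$ entries of absolute value above $y$. Integrating over $0<y<x$ gives

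$$\max_j\sum_i\min(|\sigma_{ij}|,x)\le\frac{c_{n,p}\,x^{1-q}}{1-q}.\tag{5}$$

### 3.1. Noisy Model

Throughout, $p\ge3$, $\omega\ge1$, and $\rho,c_{n,p},s\ge2$.

**Assumption 1.** The sets $J_1,\dots,J_n$ are independent of the data. All probabilities and risks are conditional on them.

**Assumption 2.** The vectors $F_l$ are independent copies of

$$F=X+\varepsilon,\qquad X=\mu+\Gamma Z,\qquad\varepsilon=\Gamma^\varepsilon Z'.$$

All coordinates of $Z$ and $Z'$ are independent and $\tau$-sub-Gaussian. Those of $Z$ have a common law $\nu$ with variance one and order $k$, and their $k$th cumulant $\kappa$ satisfies $|\kappa|\ge\kappa_0>0$. Those of $Z'$ have $k$th cumulant zero. The matrix $\Gamma^\varepsilon$ has any number of columns, and $\|\Gamma^\varepsilon\|\le\omega$.

This includes all Gaussian noise with covariance $\Omega\preceq\omega^2I$. For odd $k$, it also allows any symmetric sub-Gaussian laws for the coordinates of $Z'$.

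**Assumption 3.** The matrix $\Gamma$ is $p\times p$, and $\Sigma=\Gamma\Gamma^T$ satisfies $\rho^{-1}I\preceq\Sigma\preceq\rho I$. Moreover,

$$\max_i\sum_a|\Gamma_{ia}|^q\le s,\qquad\max_a\sum_i|\Gamma_{ia}|^q\le s,\qquad\|\Gamma^{-1}\|_\infty\le\sqrt s.\tag{6}$$

For a given law $\nu$ and a given pattern, the minimax risk is

$$\mathcal R=\inf_{\tilde\Sigma}\ \sup\ \mathbb E\|\tilde\Sigma-\Sigma\|_1^2.$$

The supremum is over all $\mu$, $\Gamma$ and noise laws that satisfy Assumptions 2 and 3 with $\Sigma\in\mathcal G_q(\rho,c_{n,p})$.

Constants depend only on $k,\tau,\rho,\kappa_0$, and in risk bounds also on $q$. In particular, they do not depend on $s$, $\omega$ or the pattern.

### 3.2. Upper Bound for Estimating Sparse Covariance Matrix

Let $T$ be the $k$th cumulant tensor of $F$, and put

$$r=k-1,\qquad N=n^{(k)}_{\min},\qquad\lambda=\omega^k\sqrt{\log p/N}.$$

The first lemma controls every linear functional of (3) by its Frobenius norm, for any pattern. This keeps $s$ out of the final rate.

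**Lemma 1.** Under Assumptions 1–3, if $N\ge k$, $\|a\|_F\le1$ and $\beta\ge2$, then

$$\|\langle a,\hat T-T\rangle\|_{L^\beta}\le C\omega^k\Big(\sqrt{\beta/N}+\beta^{k/2}/N\Big).$$

The same bound holds for cumulants of order 2, with $k$ replaced by 2.

**Proof.** We first verify a classical additivity property of $k$-statistics [19]. For deterministic shifts $x=(x_l)$ of the samples,

$$\mathbb E\,\hat T_{\mathbf i}(F+x)=T_{\mathbf i}+\hat T_{\mathbf i}(x).\tag{7}$$

Let $g(x)$ be the difference of the two sides. It is a symmetric function of the $n'=n_{\mathbf i}$ vectors $x_l$, $l\in\mathcal L_{\mathbf i}$. Draw these vectors independently of each other and of $F$, from a law with weights $\pi_1,\dots,\pi_{n'}$ at arbitrary points $y_1,\dots,y_{n'}$. Unbiasedness and additivity of cumulants give $\mathbb Eg=0$. This expectation is a homogeneous polynomial in the weights, and its coefficient of $\pi_1\cdots\pi_{n'}$ is $n'!\,g(y_1,\dots,y_{n'})$. Hence $g=0$.

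Now regard $f=\langle a,\hat T\rangle$ as a polynomial in all coordinates of $(Z_l,Z'_l)_{l\le n}$. By (7), shifting these variables changes $\mathbb Ef$ by a homogeneous polynomial of degree $k$ in the shift. Thus $\mathbb E\nabla^df=0$ for $1\le d<k$.

Let $\mathcal B$ be the coefficient tensor of $f$ in the variables $F_{il}$, as given by (3). The linear map from $(Z_l,Z_l')_l$ to $(F_l-\mu)_l$ has norm at most $\sqrt{\rho+\omega^2}\le C\omega$. Therefore $\|\nabla^kf\|_{\mathcal J}$ is at most $C\omega^k$ times the largest $\|\mathcal B\|_{\mathcal J'}$ with $|\mathcal J'|=|\mathcal J|$.

Write $\mathcal B=\mathcal B_1+\mathcal B_2$, where $\mathcal B_1$ contains the terms with $l_1=\dots=l_k$. Counting terms gives

$$\|\mathcal B_1\|_F^2\le\frac1N,\qquad\|\mathcal B_2\|_F^2\le C\sum_{\mathbf i}a_{\mathbf i}^2\sum_{m=2}^k\frac1{(n_{\mathbf i})_m}\le\frac C{N^2}.$$

If $|\mathcal J|\ge2$, then $\|\mathcal B_1\|_{\mathcal J}$ is at most the spectral norm of an unfolding of $\mathcal B_1$ into two nonempty groups of indices. This unfolding is block diagonal in $l$, and each block has Frobenius norm at most $1/N$. So $\|\mathcal B\|_{\mathcal J}\le C/N$ for $|\mathcal J|\ge2$, while $\|\mathcal B\|_F\le C/\sqrt N$. Apply (4). ∎

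For the rest of this subsection, assume

$$N\ge(\log p)^{k-1},\qquad s^{k+1}\lambda^{1-q}\le c_0,\tag{8}$$

where $c_0\in(0,1)$ is a sufficiently small constant.

Divide the samples into two parts such that every count $n_{\mathbf i}$ is at least $N/4$ in each part. By Hoeffding's inequality, a random division fails with probability at most $2p^ke^{-N/8}\le1/2$. Fix a successful division, and let $\hat T_1,\hat T_2$ be the statistics (3) of the two parts. Lemma 1 with $\beta=(k+5)\log p$ gives a constant $C_1\ge1$ such that

$$P\big\{|\langle a,\hat T_j-T\rangle|>C_1\lambda\|a\|_F\big\}\le p^{-k-5},\qquad j=1,2.\tag{9}$$

The estimator has five steps. The first four estimate $\Theta=|\kappa|^{2/k}\Sigma$.

1) Set $U=\mathcal H_{2C_1\lambda}(\hat T_1)$ and $\phi(M)=U(M^{-1})^{\otimes r}U^T$.

2) Set $M_0=I$ and $M_{j+1}=\phi(M_j)$. For the constant $L$ of Lemma 3, put $M=M_L\#M_{L+1}$.

3) Apply the update $M\leftarrow\frac rk\phi(M)+\frac1k\phi(\phi(M))$ a total of $\lceil\log_2(1/\lambda)\rceil$ times.

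4) With $W=(M^{-1})^{\otimes r}$, define
$$\hat Y=\hat T_2WU^T+UW\hat T_2^T-UWU^T-M,$$
$$\Pi(Y)=U\big[(M^{-1}YM^{-1})\otimes(M^{-1})^{\otimes(r-1)}\big]U^T,\qquad\tilde\Theta=M+\hat Y-\tfrac rk\Pi(\hat Y).$$

5) Let $\hat\Sigma$ be $\mathcal H_{2C_2\lambda}(|\kappa|^{-2/k}\tilde\Theta)$ with entries clipped to $[-\rho,\rho]$, where $C_2$ is a sufficiently large constant.

If an iterate fails to be positive definite, the output is zero. For fixed $k$, the procedure takes polynomial time. It does not use $q$, $s$ or $c_{n,p}$, and it does not estimate $\Gamma$.

For the analysis we change coordinates. Put $A=|\kappa|^{1/k}\Gamma$, so that $\Theta=AA^T$ and $\|A\|,\|A^{-1}\|\le C$. Let $K:\mathbb R^p\to\mathbb R^{p^r}$ be the isometry $Ke_a=e_a^{\otimes r}$. Then

$$K^T(P_1\otimes\dots\otimes P_r)K=P_1\circ\dots\circ P_r.$$

The noise contributes nothing to $T$, so $T=\pm AK^T(A^T)^{\otimes r}$. Changing the signs of both $\hat T_1$ and $\hat T_2$ leaves the estimator unchanged, so we may take the plus sign. Put

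$$B=A^{-1}(U-T)(A^{-T})^{\otimes r},\qquad V=K^T+B.$$

Then $B$ is the unfolding of a symmetric tensor. Under the substitution $M=AGA^T$, the starting point becomes $G_0=(A^TA)^{-1}$ and $\phi$ becomes

$$\phi_V(G)=V(G^{-1})^{\otimes r}V^T.$$

The target is now $G=I$. If $B=0$, then $\phi_V(G)=(G^{-1})^{\circ r}$. The next lemma shows that Step 2 then recovers the target at a dimension-free speed.

**Lemma 2.** Let $G_{j+1}=(G_j^{-1})^{\circ r}$ and $\chi_j=1+\rho^2r^{-j}$. For every $L\ge0$,

$$\chi_L^{-1}I\preceq G_L\#G_{L+1}\preceq\chi_LI.$$

**Proof.** Call $G$ $\chi$-diagonal if $D\preceq G\preceq\chi D$ for some positive diagonal matrix $D$. Inversion and diagonal congruence preserve this property, and $G_0$ is $\chi_0$-diagonal.

We claim that the $r$th entrywise power of a $\chi$-diagonal matrix is $(1+(\chi-1)/r)$-diagonal. After a diagonal congruence, the matrix is $I+P$ with $0\preceq P\preceq(\chi-1)I$. Then $(I+P)^{\circ r}=D'+P^{\circ r}$, where $D'$ is positive diagonal and

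$$D'_{aa}=(1+P_{aa})^r-P_{aa}^r\ge rP_{aa}^{r-1}.$$

The Schur product theorem gives

$$0\preceq P^{\circ r}\preceq(\chi-1)\,I\circ P^{\circ(r-1)}\preceq\frac{\chi-1}{r}D',$$

which proves the claim.

Consequently $D\preceq G_L\preceq\chi_LD$ for some positive diagonal $D$, and so $\chi_L^{-r}D^{-r}\preceq G_{L+1}\preceq D^{-r}$. Since $D\#D^{-r}=I$, monotonicity places $G_L\#G_{L+1}$ between $\chi_L^{-r/k}I$ and $\chi_L^{r/k}I$. ∎

**Lemma 3.** Put $\zeta=\sqrt\lambda$. There are constants $L$ and $\eta\in(0,1)$ with the following property. If

$$\|B\|\le\eta,\qquad\|B\|_{\rm row}\le\zeta,\qquad\|AB\|_{\rm row}\le\zeta,\qquad\zeta\le\eta,\tag{10}$$

then Step 3 returns $M=A(I+\Delta)A^T$ with $\|\Delta\|\le1/2$ and $\|\Delta\|_{\rm row}\le C\zeta$.

**Proof.** Consider any symmetric $G=I+\Delta$ with $\|\Delta\|\le1/2$, and put $x=\|\Delta\|_{\rm row}$. The matrix

$$E=G^{-1}-I=-\Delta G^{-1}=-\Delta+\Delta G^{-1}\Delta$$

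satisfies $\|E\|\le1$, $\|E\|_{\rm row}\le2x$ and $|E_{aa}+\Delta_{aa}|\le2x^2$. Since $r\ge2$, the off-diagonal absolute row sums of $(I+E)^{\circ r}$ are at most $4x^2$. Expanding its diagonal gives

$$\|(G^{-1})^{\circ r}-I+r\operatorname{dg}\Delta\|\le Cx^2.\tag{11}$$

Next,

$$\phi_V(G)-(G^{-1})^{\circ r}=B(G^{-1})^{\otimes r}V^T+K^T(G^{-1})^{\otimes r}B^T.$$

Both terms have spectral norm at most $C\eta$, and the first has row norm at most $C\zeta$. Row $a$ of the second is $(Bg^{\otimes r})^T$ with $g=e_a+Ee_a$. By symmetry of the tensor $B$,

$$\|Bg^{\otimes r}\|=\sup_{\|y\|=1}g^TB\big(y\otimes g^{\otimes(r-1)}\big)\le C\|B^Tg\|\le C(\zeta+\eta x).$$

Thus $\phi_V(I+\Delta)=I-r\operatorname{dg}\Delta+R_1$, where

$$\|R_1\|\le C(\eta+x^2),\qquad\|R_1\|_{\rm row}\le C(\zeta+\eta x+x^2).\tag{12}$$

Suppose that $\|\Delta\|\le\theta$ and $\eta\le\theta^2$, for a small $\theta$ depending only on $k$. Then $\phi_V(G)-I$ has norm at most $1/2$ and row norm at most $C(x+\zeta)$. A second application of the expansion gives

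$$\phi_V(\phi_V(G))=I+r^2\operatorname{dg}\Delta-r\operatorname{dg}R_1+R_2,$$

where $R_2$ also satisfies (12) with a larger constant.

In the update of Step 3, the terms in $\operatorname{dg}\Delta$ cancel. The new error is $\Delta'=\frac rk(R_1-\operatorname{dg}R_1)+\frac1kR_2$. It satisfies (12) with a constant $C_3$ depending only on $k$. If $C_3\theta\le1/4$, then

$$\|\Delta'\|\le\theta,\qquad\|\Delta'\|_{\rm row}\le C_3\zeta+x/2.$$

After $\lceil\log_2(1/\lambda)\rceil$ updates, the row norm is at most $2C_3\zeta+\lambda$.

It remains to ensure that $\|\Delta\|\le\theta$ after Step 2. Choose $L$ with $\chi_L\le1+\theta/3$. The matrices $G_0,\dots,G_{L+1}$ of Lemma 2 have spectra in a fixed compact subinterval of $(0,\infty)$. Near these matrices, $(V,G)\mapsto\phi_V(G)$ is Lipschitz in spectral norm, uniformly in $p$. For a small enough constant $\eta$, the actual iterates therefore lie between $(1-\theta/3)G_j$ and $(1+\theta/3)G_j$ for $j\le L+1$. Lemma 2 and monotonicity of $\#$ give $\|\Delta\|\le\theta$. ∎

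The pilot has error of order $\sqrt\lambda$. Step 4 reduces it to order $\lambda$.

**Lemma 4.** Under (10), there is a linear map $\mathcal D$, determined by $U$, such that

$$\|\tilde\Theta-\Theta-\mathcal D(\hat T_2-T)\|_{\max}\le C\lambda,\qquad\|\mathcal D(\Xi)\|_F\le C\|\Xi\|_F\ \text{ for all }\Xi.$$

**Proof.** With $\Xi=\hat T_2-T$, we have $\hat Y=\Xi WU^T+UW\Xi^T+Y_0$, where

$$Y_0=TWT^T-(U-T)W(U-T)^T-M.$$

Define $\mathcal D(\Xi)=(\mathrm{Id}-\frac rk\Pi)(\Xi WU^T+UW\Xi^T)$. By symmetry of the tensor $U$, every $p\times p$ matrix $P$ satisfies

$$\|U(P\otimes I)\|_F=\|P^TU\|_F\le\|P\|_F\|U\|.$$

Since $\|U\|,\|M^{-1}\|\le C$, it follows that $\Pi$ and $\mathcal D$ are bounded in Frobenius norm.

Now let $G=I+\Delta$ be given by Lemma 3, and let $E=G^{-1}-I$. By (11), $Y_0=AYA^T$ with

$$Y=-\Delta-r\operatorname{dg}\Delta+R,\qquad R=R_0-B(G^{-1})^{\otimes r}B^T,\qquad\|R_0\|\le C\zeta^2.$$

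In particular, $Y$ is symmetric, $\|Y\|\le C$ and $\|Y\|_{\rm row}\le C\zeta$. Put $Y'=G^{-1}YG^{-1}$ and $Q=Y'\otimes(G^{-1})^{\otimes(r-1)}$, so that $\Pi(Y_0)=AVQV^TA^T$. With $v_i=A^Te_i$, the $(i,j)$ entry of the remainder is

$$v_i^T\Big(\Delta+Y-\frac rkVQV^T\Big)v_j=v_i^T\Big(R-\frac rk\operatorname{dg}R\Big)v_j-\frac rk\,v_i^T\big(VQV^T-\operatorname{dg}Y\big)v_j.\tag{13}$$

We have $\|v_i\|\le C$, and (10) gives $\|B^Tv_i\|\le\zeta$ and $\|B^Te_a\|\le\zeta$. So the first term on the right is $O(\zeta^2)$.

For the second term, the identity $Y'=(I+E)Y(I+E)$ gives $\|Y'e_a\|\le C\zeta$ and $Y'_{aa}=Y_{aa}+O(\zeta^2)$. Since $r\ge2$, the vectors $Y'e_a\otimes e_a^{\otimes(r-1)}$ are orthogonal. Hence $\|QKv\|\le C\zeta\|v\|$ for every $v$. Substituting $V^Tv_i=Kv_i+B^Tv_i$ and using $\|Q\|\le C$, we obtain

$$v_i^TVQV^Tv_j=v_i^T\big[Y'\circ(I+E)^{\circ(r-1)}\big]v_j+O(\zeta^2).$$

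The matrix in brackets has diagonal entries $Y_{aa}+O(\zeta^2)$. Its off-diagonal absolute row sums are at most $\|Y'\|_{\rm row}\|E\|_{\rm row}\le C\zeta^2$. It is therefore within $C\zeta^2$ of $\operatorname{dg}Y$ in spectral norm. Thus (13) is $O(\zeta^2)=O(\lambda)$. ∎

**Theorem 1.** Under Assumptions 1–3 and (8),

$$P\{\|\tilde\Theta-\Theta\|_{\max}\le C\lambda\}\ge1-p^{-4}.\tag{14}$$

If also $\Sigma\in\mathcal G_q(\rho,c_{n,p})$ and $p\ge\sqrt N$, then

$$\mathbb E\|\hat\Sigma-\Sigma\|_1^2\le C\,c_{n,p}^2\left(\frac{\omega^{2k}\log p}{n^{(k)}_{\min}}\right)^{1-q}.\tag{15}$$

The correlation matrix of $X$ can be estimated with the same risk bound using only $k,\tau,\rho,\kappa_0,\omega$, with $\nu$ and $\kappa$ unknown.

**Proof.** By (9), $\|\hat T_1-T\|_{\max}\le C_1\lambda$ with probability at least $1-p^{-5}$. We work on this event. By (6),

$$\sum_{i_2,\dots,i_k}|T_{ii_2\dots i_k}|^q\le C\sum_a|\Gamma_{ia}|^q\Big(\sum_j|\Gamma_{ja}|^q\Big)^{r}\le Cs^k.$$

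Using (2) and the symmetry of $U-T$, we get

$$\|U-T\|_1\le\|U-T\|_\infty\le Cs^k\lambda^{1-q},\qquad\|U-T\|_{\rm row}^2\le Cs^k\lambda^{2-q}.$$

By (1), (6) and (8), $\|B\|\le Cc_0$ and

$$\|B\|_{\rm row}^2+\|AB\|_{\rm row}^2\le Cs^{k+1}\lambda^{2-q}\le Cc_0\lambda.$$

Also $\lambda\le c_0$. So (10) holds when $c_0$ is small.

Condition on the first part of the sample. By Lemma 4, each entry of $\mathcal D(\hat T_2-T)$ has the form $\langle a,\hat T_2-T\rangle$, with $a$ fixed and $\|a\|_F\le C$. Now (9) and a union bound prove (14).

On the event in (14), inequalities (2) and (5) give $\|\hat\Sigma-\Sigma\|_1\le Cc_{n,p}\lambda^{1-q}$, since clipping cannot increase any entrywise error. Outside this event, the loss is at most $4\rho^2p^2$. Its contribution to the risk is at most $4\rho^2p^{-2}\le4\rho^2\lambda^2$. This proves (15).

Finally, $\Theta$ and $\Sigma$ have the same correlation matrix, whose entries are at most $\rho|\sigma_{ij}|$ in absolute value. The diagonal of $\Theta$ is bounded below. On the event in (14), the ratios $\tilde\Theta_{ij}/(\tilde\Theta_{ii}\tilde\Theta_{jj})^{1/2}$ therefore have error at most $C\lambda$. Set undefined ratios to zero, threshold, clip to $[-1,1]$, and repeat the preceding argument. ∎

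**Remark 1.** The bound on $\|\Gamma^{-1}\|_\infty$ was used only to control $\|B\|_{\rm row}$. For $q<1/2$, it can be dropped if $s^{2k}\lambda^{1-2q}\le c_0$, because $\|B\|_{\rm row}\le\|B\|\le Cs^k\lambda^{1-q}$.

**Remark 2.** If the noise covariance $\Omega$ is known, one can subtract it from the statistic (3) of order 2 and threshold. For $\log p\le n^{(2)}_{\min}\le p^2$, Lemma 1, (2) and (5) bound the risk of this estimator by

$$C\,c_{n,p}^2\big(\omega^4\log p/n^{(2)}_{\min}\big)^{1-q}.\tag{16}$$

### 3.3. Lower Bound for Estimating Sparse Covariance Matrix

In the construction below, the noise cancels the covariance that is to be estimated. The next lemma measures the dependence that survives this cancellation.

**Lemma 5.** Let $Z$ have i.i.d. coordinates with law $\nu$. Let $V=v^TZ$ with $\|v\|=1$, let $W$ be a vector of linear forms in $Z$, and put $\theta^2=\mathbb E\|W\|^2$. Let $(g_0,g)$ be centred, jointly Gaussian and independent of $Z$, with $g\sim N(0,I)$ and $\operatorname{Var}g_0\le4$. If $D=V+g_0$ and $Y=W+g$ are uncorrelated, then for $1\le h<k$,

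$$\mathbb E\big(\mathbb E[\mathrm{He}_h(D;\operatorname{Var}D)\mid Y]\big)^2\le C\theta^{2(k-h)}.$$

**Proof.** Put $S=\mathrm{He}_h(D;\operatorname{Var}D)$. Since $\mathbb ES^2\le C$, we may assume that $\theta$ is below a small constant.

Let $\varphi$ be the standard normal density and $f$ the density of $Y$. Jensen's inequality gives $f\ge e^{-\theta^2/2}\varphi$. With $\psi(y)=\mathbb E[S\mid Y=y]f(y)/\varphi(y)$, the quantity to be bounded is at most $e^{\theta^2/2}\int\psi^2\varphi$.

Put $z=\mathbb E[VW]=-\mathbb E[g_0g]$, so that $\|z\|\le\theta$. Integrating out the Gaussian variables gives

$$\mathbb E\,e^{xD-x^2\operatorname{Var}D/2}\,e^{y^TY-\|y\|^2/2}=\mathbb E\,e^{xV-x^2/2}\,e^{y^T(W-xz)}.$$

The Hermite coefficient tensors of $\psi$ are therefore

$$a_\ell=\partial_x^h\big|_{x=0}\ \mathbb E\big[e^{xV-x^2/2}(W-xz)^{\otimes\ell}\big].$$

Minkowski's inequality applied to $\sum_iW_i^2$ gives $(\mathbb E\|W\|^{2\ell})^{1/(2\ell)}\le C\theta\sqrt\ell$. Cauchy's estimate on the complex circle $|x|=1$ then yields $\|a_\ell\|_F\le C(C\theta\sqrt\ell)^\ell$ for $\ell\ge1$.

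If $h+\ell<k$, then $a_\ell$ involves only moments of $\nu$ of order below $k$. These agree with the Gaussian moments. For Gaussian $Z$, the variables $D$ and $Y$ are independent and $\mathbb ES=0$. Hence $a_\ell=0$ for $\ell<k-h$. Parseval's identity gives

$$\int\psi^2\varphi\le C\sum_{\ell\ge k-h}\frac{(C\theta^2\ell)^\ell}{\ell!}\le C\theta^{2(k-h)}.\qquad∎$$

**Theorem 2.** Fix any law $\nu$ as in Assumption 2 and any missingness pattern. Put $\bar\lambda=\omega^k\sqrt{\log p/\bar n^{(k)}}$, and suppose that

$$p\ge\bar n^{(k)},\qquad c_{n,p}\bar\lambda^{1-q}\le1,\qquad\bar\lambda\le(\delta/2)^k,\qquad s\ge2c_{n,p}/\delta.\tag{17}$$

Then, for a constant $c>0$,

$$\mathcal R\ge c\,c_{n,p}^2\left(\frac{\omega^{2k}\log p}{\bar n^{(k)}}\right)^{1-q}.$$

The bound holds even if $\mu=0$, the noise is Gaussian and $\Sigma$ has unit diagonal.

**Proof.** *Step 1: the parameter set.* Let $b$ be the power of two in $[1/\delta,2/\delta)$. For a small constant $\gamma\le1/8$, put

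$$t=\gamma\bar\lambda,\qquad m=\lfloor c_{n,p}\bar\lambda^{-q}/2\rfloor\ge1,\qquad w=\omega/2.$$

Condition (17) gives

$$p\ge\bar\lambda^{-2}\ge64,\qquad mt\le1/16,\qquad tb^k\le1,\qquad mb\le\bar\lambda^{-4/3}/2\le p^{2/3}/2.$$

Give one variable the label 0. From the others, form $m$ disjoint groups, each consisting of $\lfloor p^{1/3}\rfloor$ blocks of size $b$. A group has $d\ge\max(4,p^{1/4})$ variables. The assignment of variables to these roles is chosen in Step 3.

Let $H$ be an orthogonal $b\times b$ matrix with entries $\pm b^{-1/2}$. On each block set $X=HZ$, using that block's coordinates of $Z$. For unused variables set $X_j=Z_j$. Choose $j_i$ uniformly in group $i$, independently for $i=1,\dots,m$, and set

$$X_0=\sqrt{1-mt^2}\,Z_0+t\sum_{i=1}^mX_{j_i}.$$

With $\xi\sim N(0,I_p)$ and $v=1+w^{-2}\le5$, define the noise by

$$\varepsilon_j=w\xi_j\quad(j\ne0),\qquad\varepsilon_0=-\frac tw\sum_{i=1}^m\xi_{j_i}+\sqrt{w^2-t^2v}\ \xi_0.$$

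We check that these parameters are admissible. The matrix $\Sigma$ has unit diagonal, and its only other nonzero entries are $\sigma_{0j_i}=\sigma_{j_i0}=t$. Its eigenvalues lie within $t\sqrt m\le1/16$ of 1. It belongs to $\mathcal G_q(\rho,c_{n,p})$ because $(m+1)t^q\le c_{n,p}$ and $c_{n,p}\ge2$.

The row and column sums in (6) are at most $\max(1+mbt^q,\,b+1)\le s$. The absolute row sums of $\Gamma^{-1}$ are at most

$$\max\Big\{\sqrt b,\ \frac{1+mt}{\sqrt{1-mt^2}}\Big\}\le\sqrt s.$$

Finally, $\|\Gamma^\varepsilon\|\le w+t\sqrt m/w\le\omega$.

*Step 2: the information in one sample.* Put $D_j=X_j-\xi_j/w$. This variable has variance $v$ and is uncorrelated with $F_{j'}$ for every $j'\ne0$.

Let $\mathcal I_i$ be the mutual information between $j_i$ and the data. Reveal the other indices $j_{i'}$. In every sample, also reveal $Z_0$ and all $(Z_j,\xi_j)$ with $j\ne0$ outside group $i$. These quantities are independent of everything else. After subtracting them, an observation of $F_0$ is equivalent to an observation of

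$$Y_0=\big(tD_{j_i}+\sqrt{w^2-t^2v}\ \xi_0\big)/w.$$

The law of the coordinates of $F$ in group $i$ does not depend on $j_i$. Take as a reference law the one in which $Y_0$ is standard normal and independent of these coordinates. Mutual information is at most the average Kullback divergence to a reference law, and Kullback divergence is at most $\chi^2$ divergence. Thus

$$\mathcal I_i\le\sum_{l:\,0\in J_l}\ \frac1d\sum_{j\in\text{group }i}\chi^2_{jl},\tag{18}$$

where $\chi^2_{jl}$ is the divergence for sample $l$ when $j_i=j$.

Let $J$ be the intersection of $J_l$ with the block of $j$. Averaging over $\xi_0$ turns $\mathrm{He}_h(Y_0;1)$ into $(t/w)^h\mathrm{He}_h(D_j;v)$. Parseval's identity for the conditional law of $Y_0$ gives

$$\chi^2_{jl}=\sum_{h\ge1}\frac{(t/w)^{2h}}{h!}\,u_h(j),\qquad u_h(j)=\mathbb E\big(\mathbb E[\mathrm{He}_h(D_j;v)\mid F_J]\big)^2.$$

We treat three ranges of $h$.

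For $h\ge k$, use $\mathrm{He}_h(x;v)=\mathbb E(x+\sqrt{-v}\,g)^h$ with $g\sim N(0,1)$. Sub-Gaussian moment bounds give $u_h(j)\le C^hh!$. For small $\gamma$, these terms sum to at most $C(t/w)^{2k}$.

For $2\le h<k$, apply Lemma 5 with $V=X_j$ and $W=X_J/w$. This gives $u_h(j)\le C(b/w^2)^{k-h}$. All terms with $h\ge2$ therefore sum to at most

$$Cw^{-2k}t^4b^{k-2}\le Cw^{-2k}t^2b^{-(k-1)}.$$

For $h=1$, we average over the block. Let $H_a$ be the $a$th column of $H$, and restrict $\xi$ to the block. By orthogonality of $H$,

$$\sum_{j\in\text{block}}u_1(j)=\sum_{a=1}^b\mathbb E\big(\mathbb E[Z_a-H_a^T\xi/w\mid F_J]\big)^2.$$

The $a$th term can only increase if we also condition on all $Z_{a'}$ with $a'\ne a$. By independence, this amounts to conditioning on $Z_a(H_a)_J/w+\xi_J$. That vector is uncorrelated with $Z_a-H_a^T\xi/w$. Lemma 5 with $\theta^2=|J|/(bw^2)$ bounds the term by $C\{|J|/(bw^2)\}^{k-1}$.

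Combining the three ranges gives

$$\frac1b\sum_{j\in\text{block}}\chi^2_{jl}\le\frac{Ct^2}{\omega^{2k}}\Big(\frac{|J|+1}b\Big)^{k-1}.\tag{19}$$

*Step 3: the assignment of roles.* Assign the variables to their roles uniformly at random, and put $\delta_l=|J_l|/p$. The event $0\in J_l$ has probability $\delta_l$. Given this event, $|J|$ is hypergeometric, and its $h$th factorial moment is at most $(b\delta_l)^h$. So the conditional mean of $(|J|+1)^{k-1}$ is at most $C(1+b\delta_l)^{k-1}$.

By (18), (19) and $1/b\le\delta$, some assignment satisfies

$$\frac1m\sum_{i=1}^m\mathcal I_i\le\frac{Ct^2}{\omega^{2k}}\sum_{l=1}^n\delta_l(\delta_l+\delta)^{k-1}\le\frac{Ct^2\,\bar n^{(k)}}{\omega^{2k}}=C\gamma^2\log p.$$

Fix this assignment, and choose $\gamma$ so that the right side is at most $\frac14\log d$.

*Step 4: conclusion.* Given an estimator $\tilde\Sigma$, let $\hat\jmath_i$ maximize $\tilde\sigma_{j0}$ over group $i$. If $\hat\jmath_i\ne j_i$, the errors at these two entries sum to at least $t$. Fano's inequality [20] and $d\ge4$ give

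$$\mathbb E\|\tilde\Sigma-\Sigma\|_1\ge t\sum_{i=1}^m\Big(1-\frac{\mathcal I_i+\log2}{\log d}\Big)\ge\frac{mt}4\ge\frac{\gamma}{16}\,c_{n,p}\bar\lambda^{1-q},$$

where the expectation includes the prior. Jensen's inequality completes the proof. ∎

**Corollary 1.** Suppose that $p\ge n$, that (8) holds, and that $s\ge2c_{n,p}/\delta$. If the pattern is balanced, in the sense that $n^{(k)}_{\min}\ge c_1\bar n^{(k)}$ for a fixed $c_1>0$, then

$$\mathcal R\asymp c_{n,p}^2\left(\frac{\omega^{2k}\log p}{n^{(k)}_{\min}}\right)^{1-q}\asymp c_{n,p}^2\left(\frac{\omega^{2k}\log p}{n\delta^k}\right)^{1-q},$$

and $\hat\Sigma$ is rate-optimal. The constants here may also depend on $c_1$.

**Proof.** We have $\bar n^{(k)}\le n\le p$ and $\bar\lambda\le\lambda\le\lambda^{1-q}\le s^{-k-1}$. Since $s\ge\max(c_{n,p},4/\delta)$, condition (17) holds. Apply Theorems 1 and 2. ∎

### 3.4. The Need for the Structural Assumptions

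We now show what fails when the main restrictions on the signal are removed.

**Proposition 1.** Suppose that the data are complete.

1) If $\nu$ is Gaussian, the minimax risk is at least $1/4$.

2) If $\nu$ and $\kappa$ are unknown, the overall scale of $\Sigma$ is not identifiable.

3) If $\Gamma$ may have $p+1$ columns, and the condition on $\Gamma^{-1}$ is omitted, the minimax risk is at least $cn^{-2/k}$.

4) If (6) is omitted, $\omega\ge2$ and $p\ge Cn^2$ for a large constant $C$, the minimax risk is at least a positive constant. This holds for every $\nu$, even when $c_{n,p}=2$.

**Proof.** 1) The pairs $(\Gamma,\Omega)=(I,I)$ and $(\sqrt2I,0)$ give the same law.

2) For $\xi\sim N(0,I)$, the vector $Z+\xi$ is also a noiseless signal with $\Gamma=\sqrt2I$ and innovations $(Z+\xi)/\sqrt2$. These innovations have the same order $k$.

3) Compare $\Gamma=(I,0)$, $\Omega=I$ with $\Gamma=(I,xe_1)$, $\Omega=I-x^2e_1e_1^T$. The Kullback divergence per sample is at most the $\chi^2$ divergence of $xZ_{p+1}+\sqrt{1-x^2}\,\xi_1$ from $N(0,1)$. For small $x$, this equals

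$$\sum_{h\ge k}\frac{x^{2h}}{h!}\{\mathbb E\,\mathrm{He}_h(Z_{p+1};1)\}^2\le Cx^{2k}.$$

The covariance matrices differ by $x^2$. Take $x^{2k}=\gamma/n$ with $\gamma$ small, and apply Le Cam's two-point bound [20].

4) Let $b=p-1$, and let $H$ be a uniformly distributed orthogonal $b\times b$ matrix. For $t\in\{0,1/4\}$, set $(X_1,\dots,X_b)^T=HZ$ and $X_0=Z_0+tX_1$. Let $\varepsilon_j=\xi_j$ for $j\ne0$, and $\varepsilon_0=-t\xi_1+\sqrt{1-2t^2}\,\xi_0$. The two covariance matrices do not depend on $H$, and they differ by at least $1/4$.

Let $P$ and $Q$ be the $b\times n$ matrices with columns $Z_l+H^T\xi_l$ and $Z_l-H^T\xi_l$, with coordinate 0 omitted. The matrix $R=(P,Q)$ is independent of $H$. With $y=H^Te_1$, the data consist of $HP$ and the $n$-vector

$$F_0=Z_0+tQ^Ty+\sqrt{1-2t^2}\,\xi_0.$$

Given $(R,y)$, the first row of $HP$ is $y^TP$. The other rows form a rotation-invariant matrix with Gram matrix $P^TP-P^Tyy^TP$. It therefore suffices to compare the laws of $(P,P^Ty,F_0)$.

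By [21], the first $2n$ coordinates of a uniform point on the sphere of radius $\sqrt b$ in $\mathbb R^b$ are within $Cn/b$ of $N(0,I)$ in total variation. Given $R$, the law of $R^Ty$ is thus within $Cn/b$ of $N(0,R^TR/b)$. By Pinsker's inequality, the latter is within $C\|R^TR/b-2I\|_F$ of $N(0,2I)$. The rows of $R$ are i.i.d. with covariance $2I$ and bounded fourth moments, so this bound has mean at most $Cn/\sqrt b$.

If $R^Ty$ is replaced by an independent $N(0,2I)$ vector, the law of $(P,P^Ty,F_0)$ no longer depends on $t$. The two mixtures are therefore within $1/2$ in total variation when $p/n^2$ is large. Le Cam's bound completes the proof. ∎

## 4. Numerical Analysis

This section evaluates the proved rates for explicit parameter sequences. No simulation is reported.

Let each entry be observed independently with probability $\delta_0$, where $p\ge n$ and $n\delta_0^k\ge C\log p$. By Chernoff's inequality, with probability at least $1-1/p$ the pattern satisfies

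$$n^{(k)}_{\min}\ge n\delta_0^k/2,\qquad n^{(2)}_{\min}\ge n\delta_0^2/2,\qquad\max_l|J_l|\le2p\delta_0.$$

Such a pattern is balanced and has $\delta\asymp\delta_0$. Within the range of Corollary 1, the effective sample size is then $n(\delta_0/\omega^2)^k$. By (16), it is at least of order $n(\delta_0/\omega^2)^2$ when $\Omega$ is known.

**Table 1.** Minimax squared $\ell_1$ risk for $p=n\to\infty$, $q=0$, $\omega=1$ and $s=2c_{n,p}/\delta$.

| $\delta_0$ | $c_{n,p}$ | $\Omega$ known | $\Omega$ unknown |
|---|---|---|---|
| $1$ | $2$ | $\lesssim n^{-1}\log n$ | $\asymp n^{-1}\log n$ |
| $n^{-1/(5k)}$ | $2$ | $\lesssim n^{-1+2/(5k)}\log n$ | $\asymp n^{-4/5}\log n$ |
| $n^{-1/(5k)}$ | $1/\bar\lambda$ | $\lesssim n^{-(k-2)/(5k)}$ | $\gtrsim1$ |

The third column follows from (16). The last column follows from Corollary 1 in the first two rows, and from Theorem 2 in the third. To check the conditions in the last two rows, note that $\lambda\asymp\bar\lambda\asymp n^{-2/5}\sqrt{\log n}$ and $\delta^k\asymp n^{-1/5}$. In the second row, $s^{k+1}\lesssim n^{4/15}$.

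With complete data, not knowing $\Omega$ leaves the rate unchanged. With missing data, it can cost a power of $n$, or make consistent estimation impossible.

## 5. Summary and Outlook

A sparse covariance matrix can be estimated at a parametric rate from incomplete data with unknown, dense noise covariance, provided that the signal is a sparse, well-conditioned transform of i.i.d. non-Gaussian variables. The rate is governed by joint observations of $k$ variables, where $k$ is the order of the first nonzero higher cumulant. The value of that cumulant is needed only to fix the overall scale.

Three questions are left open.

1) The upper bound requires $s^{k+1}\lambda^{1-q}$ to be small. Proposition 1 shows that some restriction on $\Gamma$ is necessary, but the exponent $k+1$ is not claimed to be optimal.

2) The bounds match for balanced patterns with $s\ge2c_{n,p}/\delta$. The exact rate for strongly unbalanced patterns, or for smaller $s$, is not determined.

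3) The thresholds use the order $k$ and a bound on the noise level. A fully data-driven choice would make the estimator more useful in practice.
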